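# Testing Diameter Clustering with Tolerance: The Exact Exponent

Claude

*Autonomous unpublished manuscript*

## Abstract

A point set in $\mathbb R^d$ is $(k,b)$-clusterable if it splits into $k$ clusters of diameter at most $b$. Alon, Dar, Parnas and Ron (2000) showed that a sample of bounded size distinguishes such sets from sets that are $\epsilon$-far from $(k,(1+\beta)b)$-clusterable. The cost of the slack $\beta$ has remained undetermined, with known bounds $\beta^{-(d-1)/4}$ and $\beta^{-d}$. We determine the exponent for every $d\ge2$ and every $k$, among testers polynomial in $1/\epsilon$. It is $(d-1)/4$ if $k=1$ or $d=2$, and $(d-1)/2$ otherwise. In the latter case the query complexity is $\tilde\Theta(k\beta^{-(d-1)/2}/\epsilon)$ once $\epsilon$ and $\beta$ are inverse polylogarithmically small. Our approach transfers the analysis of robust empirical risk minimization by Bhattacharjee et al. (2023) to property testing. It also shows that at a random diameter no slack is needed.

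## 1 Introduction

Can a small sample tell us whether a large data set clusters well? Alon et al. (2000) made this a question of property testing. A tester must accept sets that split into $k$ clusters of diameter $b$. It must reject sets from which more than an $\epsilon$ fraction has to be removed before they split into $k$ clusters of diameter $(1+\beta)b$.

The slack $\beta$ is unavoidable, because sets of bounded diameter have infinite VC dimension even in the plane. For fixed $d$, Alon et al. gave a tester with $\tilde O(k^2\beta^{-2d}/\epsilon)$ queries and a lower bound of $\Omega(\beta^{-(d-1)/4})$. Czumaj and Sohler (2005) improved the upper bound to $\tilde O(k\beta^{-d}/\epsilon)$. We know of no later improvement to either exponent. This leaves the question: *what does the slack really cost?*

The known lower bound is a birthday bound, in which the tester waits to see both ends of one long pair. We first show that a second cluster makes the problem quadratically harder.

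**Theorem 1 (Lower Bound for Two or More Clusters).** *Let $d\ge3$, $k\ge2$ and $\lambda=\ln(k/\beta)$. There is $c=c(d)>0$ such that if $\beta,\epsilon\le c\lambda^{-5}$, then every tester, even an adaptive one with two-sided error, makes*
$$\Omega\left(\frac{k\,\beta^{-(d-1)/2}}{\epsilon\,\lambda^{4d+1}}\right)$$
*queries.*

To match this bound we use an idea from adversarially robust learning. Bhattacharjee et al. (2023) analyze an exact empirical minimizer over a loss class of unbounded VC dimension in two steps. First, a proxy of bounded complexity can be placed between two nearby levels of tolerance. Second, the empirical optimum is monotone in the level, so it hardly changes between two nearby *random* levels. For us the level is the cluster diameter, and the algorithm, *SampleCluster*, clusters a random sample optimally. The first step gives the following.

**Theorem 2 (Matching Upper Bound).** *For all $d\ge2$ and $k\ge1$, SampleCluster is a tester with one-sided error when its sample size is*
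$$O\left(\frac k\epsilon\left(\beta^{-(d-1)/2}+\log\frac k\epsilon\right)\right).$$

In the two cases that Theorem 1 excludes, the birthday bound is correct.

**Theorem 3 (One Cluster, or the Plane).** *SampleCluster needs only $O(\beta^{-(d-1)/4}/\epsilon)$ samples if $k=1$, and only $\tilde O(k^{5/2}\beta^{-1/4}/\epsilon)$ samples if $d=2$.*

**Corollary 4.** *Fix $d\ge2$ and $k\ge1$. The infimum of the exponents $a$ for which $\mathrm{poly}(1/\epsilon)\cdot\beta^{-a}$ queries suffice for all $\epsilon,\beta$ is $(d-1)/4$ if $k=1$ or $d=2$, and is $(d-1)/2$ otherwise.*

The second step removes the slack. Let $OPT_X^b$ be the least fraction of $X$ that must be deleted to make it $(k,b)$-clusterable. Letting $\beta\to0$ in the lower bounds shows that, at a prescribed $b$, no bounded sample can estimate this quantity. At most values of $b$, however, one can.

**Theorem 5 (No Slack at a Random Diameter).** *Let $b$ be uniform on $[b_0,2b_0]$ for some $b_0>0$. For every $X$, an independent sample $S$ of size $O\big(k\,\epsilon^{-\max\{2,(d+1)/2\}}\log^2(k/\epsilon)\big)$ satisfies $\mathbb E\,|OPT_S^b-OPT_X^b|\le\epsilon$.*

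Some finer questions remain. Theorem 1 needs $\epsilon$ to shrink polylogarithmically with $\beta$. When $\epsilon$ is a small constant, $k\geq2$ and $d\geq 3$, we only place the exponent between $(1-O(\sqrt\epsilon))(d-2)/2$ and $(d-1)/2$ (Appendix B). This still improves the known lower bound for $d\ge4$. We do not claim that Theorem 5, or the dependence on $k$ in the plane, is optimal. All our bounds concern queries rather than running time.

## 2 Related Work

The closest works are Alon et al. (2000) and Czumaj and Sohler (2005). The former also treat the radius cost, where clusters are balls, the VC dimension is finite, and no slack is needed. Parnas, Ron and Rubinfeld (2006) study tolerant testers for clustering, which must also accept nearly clusterable inputs.

Tolerance in robust learning was introduced by Ashtiani, Pathak and Urner (2023). Lemmas 11 and 12 below are counterparts of the two lemmas behind the upper bound of Bhattacharjee et al. (2023). Recent improper learners need no tolerance (Montasser, 2026; Hanneke and Shaeiri, 2026). They do not help here, since a tester must certify that an actual clustering exists.

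Spherical caps of height $\beta$ and width about $\sqrt\beta$ drive the lower bounds of both Alon et al. and Bhattacharjee et al. Those caps are disjoint and of one size within each construction. We chain overlapping caps of many sizes. The resulting odd cycles are those of the Borsuk graph (Erdős and Hajnal, 1967), and Bonamy et al. (2018) also view odd cycles of far pairs as curves on a sphere. We hide the cycles using the link between approximate degree and bounded indistinguishability (Nisan and Szegedy, 1994; Bogdanov et al., 2016).

Our upper bounds also use the entropy of convex sets (Dudley, 1974; Bronshtein, 1976), nets of directions (Agarwal, Matoušek and Suri, 1992), compression arguments (Littlestone and Warmuth, 1986), and standard chaining.

## 3 Preliminaries

The dimension $d\ge2$ is fixed, and constants may depend on it. We write $\kappa=(d-1)/2$ and take $\beta,\epsilon\in(0,1/2]$. The notation $\tilde O$ hides powers of $\log(k/(\epsilon\beta))$. Norms are Euclidean, and $B(x,r)$ is a closed ball. For a set $H$, let $H^s$ be the set of points within distance $s$ of $H$.

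The input $X$ is a finite list of points, and a query reads one entry. Repeated points are allowed. The distance inequalities in our lower bounds are strict, so repetitions there can be removed by shifting each entry by a tiny vector that depends only on its position. A *sample* consists of independent uniform entries. We write $\mu$ and $\mu_S$ for the uniform distributions on $X$ and on a sample $S$.

### 3.1 Testing with slack

By scaling, we take $b=1$ in the testing problem and $b_0=1$ in Theorem 5.

**Definition 6.** A **tester** with parameters $(k,\beta,\epsilon)$ accepts with probability at least $2/3$ if $OPT_X^1=0$, and rejects with probability at least $2/3$ if $OPT_X^{1+\beta}>\epsilon$. It has **one-sided error** if it always accepts in the first case. Its query complexity is the worst case over inputs of all lengths.

## 4 A Lower Bound for Two or More Clusters

To defeat the birthday paradox we need many obstructions to clustering, each of which can be broken in many places.

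**Definition 7.** An **$(N,t,L)$-network** consists of $N$ lists, called *routes*, each with at most $L$ points of $B(0,1)$. Each route has $t$ disjoint sublists, called *switches*. We require:

1. No route is $(2,1+\beta)$-clusterable.
2. If at least one switch is deleted from every route, then all the remaining points, together with the origin, are $(2,1)$-clusterable.

The next lemma turns a network into a lower bound. It is proved in Appendix A.

**Lemma 8.** *There is an absolute constant $C_0\ge8$ with the following property. Let $m\ge1$ be an integer, and suppose an $(N,t,L)$-network exists with $t\ge C_0m^2$. If $k\ge2$ and $\epsilon\le1/(16L)$, then every tester makes $\Omega\big((kN)^{1-1/m}/(\epsilon L)\big)$ queries.*

We build networks near the sphere of diameter $1$. For $z\in\mathbb R^{d-1}$ with $\|z\|\le1$, let
$$u(z)=\frac{(2z,\ 1-\|z\|^2)}{1+\|z\|^2}$$
be its inverse stereographic projection. This is a unit vector, and
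$$\|u(z)-u(z')\|=\frac{2\|z-z'\|}{\sqrt{(1+\|z\|^2)(1+\|z'\|^2)}}\in\big[\,\|z-z'\|,\ 2\|z-z'\|\,\big].$$
A **node** has a position $z$ and a radius $\rho\in[2\sqrt\beta,1/10]$. It contributes the two points $\pm p$, where $p=(\frac12+\rho^2)u(z)$.

**Lemma 9.** *Let $(z,\rho)$ and $(z',\rho')$ be nodes with points $\pm p$ and $\pm p'$, and let $r=\max(\rho,\rho')$.*

* *(a) If $\|z-z'\|\le r$, then $\|p+p'\|>1+\beta$. Consequently, every $(2,1+\beta)$-clustering of the four points puts $p$ and $p'$ together.*
* *(b) If $\|z-z'\|\ge5r$, then $\|p+p'\|<1$.*
* *(c) If $\|u(z)+u(z')\|\ge1/2$, then $\|p-p'\|<1$. This hypothesis holds whenever $\|z\|\le1/2$.*

*Proof.* For unit vectors $u,u'$,
$$\big\|(\tfrac12+\rho^2)u+(\tfrac12+\rho'^2)u'\big\|^2=(1+\rho^2+\rho'^2)^2-(\tfrac12+\rho^2)(\tfrac12+\rho'^2)\|u-u'\|^2.$$

If $\|u-u'\|\le2r$, the right side is at least $1+2r^2-4(0.51)^2r^2\ge1+3.6\beta>(1+\beta)^2$. Since also $\|2p'\|>1+\beta$, neither $p$ nor $p'$ can share a cluster with $-p'$. This proves (a).

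If $\|u-u'\|\ge5r$, the right side is at most $(1+2r^2)^2-25r^2/4<1$. This proves (b). Replacing $u'$ by $-u'$ and using $5r\le1/2$ gives (c). Finally, the last coordinate of $u(z)$ is always nonnegative, and it is at least $3/5$ when $\|z\|\le1/2$. $\square$

A chain of nodes thus acts as a wire that carries a cluster label. We will interleave two trees of wires carrying opposite labels, so that they nearly touch in almost $\beta^{-\kappa}$ places. Each such place will be only polylogarithmically many nodes from both roots.

**Lemma 10.** *Let $d\ge3$, and let $K\ge8\ln(1/\beta)$ be an integer with $10dK\sqrt\beta\le1$. Then there is an $(N,K-2,L)$-network with*
$$L=O\big(K^2\log(1/\beta)\big),\qquad \Omega\big(\beta^{-\kappa}K^{-2(d-1)}\big)\le N\le\beta^{-\kappa}.$$

*Proof.* Note that $K\ge4$. Put $\ell_j=K^{-j}/d$, and let $R\ge0$ be the largest integer with $\ell_{R+1}\ge10\sqrt\beta$. Then
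$$\frac{1}{10dK^2\sqrt\beta}<K^R\le\beta^{-1/2},\qquad R\le\ln(1/\beta).\tag{1}$$

**Two interleaved trees.** A *cell* of level $j$ is a planar square of side $\ell_j$ in which one side is red and the opposite side is blue. The only cell of level $0$ is $[-\ell_0/2,\ell_0/2]^2$, with its left side red and its right side blue. These two sides are the *segments* of level $0$.

Given a cell of level $j$, choose local coordinates in which it is $[0,K]^2$, with red side $x=0$ and blue side $x=K$. One unit is then $\ell_{j+1}$. If $j<R$, draw the following segments of level $j+1$ for $1\le i\le K-1$:

* a red segment $[0,K-1]\times\{i\}$ if $i$ is odd;
* a blue segment $[1,K]\times\{i\}$ if $i$ is even.

Each new segment starts on the side of its own color. The children of the cell are the $(K-2)^2$ unit squares tiling $[1,K-1]^2$. Each child lies between a red and a blue segment, which color two of its sides. Cells of the same level have disjoint interiors.

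If $j=R$, draw only the *bridge* $[0,K]\times\{1\}$. We give it level $R+1$.

**Routes.** Write positions in $\mathbb R^{d-1}$ as $(x,y,w)$ with $w\in\mathbb R^{d-3}$. Choose a grid of $K^{R(d-3)}$ values of $w$ in $[-\ell_0/2,\ell_0/2]^{d-3}$ with spacing $\ell_R$. For each cell of level $R$ and each grid value $w$, form the following path.

1. Go from $-e_1$ straight to $(-\ell_0/2,0,0)$.
2. Stay in the hyperplane $x=-\ell_0/2$ and go straight to the start of the next piece, whose last coordinates are $w$.
3. Keeping $w$ fixed, follow the red segments of levels $1,\dots,R$ that contain the red sides of the cell's ancestors and of the cell itself. Then cross the bridge.
4. Return through the blue segments in the same manner, ending at $e_1$.

The pieces in steps 1 and 2, and their blue counterparts, have level $0$. Set $\rho_j=\ell_{j+1}/5$ for $j\le R$, and $\rho_{R+1}=\rho_R$. These radii lie in $[2\sqrt\beta,1/10]$. On each piece of level $j$, place nodes of radius $\rho_j$ at both ends and at intervals of $\rho_j$ in between.

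The route lists the points of these nodes. Each route has its own copies of any shared points. For $1\le i\le K-2$, its $i$th switch consists of the points of the bridge nodes with local coordinate $x\in[i,i+1)$.

A piece of level $j\ge1$ has length at most $\ell_{j-1}$, and so carries $O(K^2)$ nodes. Pieces of level $0$ carry $O(K)$ nodes. This gives the bound on $L$. Also
$$N=(1-2/K)^{2R}K^{R(d-1)},\qquad (1-2/K)^{2R}\ge1-4R/K\ge1/2,$$
so (1) gives the bounds on $N$.

**Property 1.** Consecutive nodes of a route satisfy Lemma 9(a). A $(2,1+\beta)$-clustering would therefore put the points $p$ of its first and last nodes together. These points are $\mp(\frac12+\rho_0^2)e_1$, which are more than $1+\beta$ apart.

**Property 2.** Fix one deleted switch in each route. Color the remaining nodes before it red and those after it blue. This agrees with the colors of the segments. We claim that
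$$\|z-z'\|\ge5\max(\rho,\rho')\quad\text{for all nodes }(z,\rho),(z',\rho')\text{ of opposite colors.}\tag{2}$$

Except where we mention $w$, we prove this already for the projections to the $(x,y)$-plane. In the local coordinates of a cell, everything red drawn in it or in its descendants lies in $[0,K-1]\times[1,K-1]$. Everything blue lies in $[1,K]\times[1,K-1]$. Hence:

> $(*)$ Anything drawn within a cell of level $j$ is at distance at least $\ell_{j+1}$ from the lines through the three sides that do not have its color.

*Equal levels.* We show by induction that oppositely colored segments or nodes of level $j$ are at least $\ell_j$ apart. This suffices because $\ell_j\ge5\rho_j$. It is clear for $j=0$.

Let $j\ge1$, and first take two points drawn in the same cell of level $j-1$. If $j\le R$, they lie at different integer heights. If $j=R+1$, they either have different values of $w$ or are separated by the deleted switch. In each case they are at least $\ell_j$ apart.

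Now take a red and a blue point drawn in different cells of level $j-1$, and suppose their distance is less than $\ell_j$. Each is then closer than $\ell_j$ to the boundary of its own cell. By $(*)$, each is closer than $\ell_j$ to the side of its own color. These two sides are therefore closer than $3\ell_j<\ell_{j-1}$, contradicting the induction hypothesis.

*Different levels.* By symmetry, let the red node have level $j$ and the blue node a higher level. We need distance at least $\ell_{j+1}$. The blue node was drawn within some cell $C$ of level $j$.

If $j=0$, the red node has $x\le-\ell_0/2$, and $(*)$ applies. Otherwise let $P$ be the parent of $C$. If the red node's segment was drawn in $P$, then its line either contains the red side of $C$, so that $(*)$ applies, or is at distance at least $\ell_j$ from $C$. If the segment was drawn in another cell, it lies outside the interior of $P$, while $C$ is at distance at least $\ell_j$ from the boundary of $P$. This proves (2).

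Let the first cluster contain the origin, the point $p$ of every red node, and the point $-p$ of every blue node. Let the second cluster contain the opposite point of every node.

Within a cluster, points from nodes of opposite colors are at distance less than $1$, by (2) and Lemma 9(b). For nodes of the same color we use Lemma 9(c). Either one of the two lies in the cube $[-\ell_0/2,\ell_0/2]^{d-1}$, where $\|z\|\le1/2$, or both lie on the same half of the first axis, where $\langle u(z),u(z')\rangle\ge0$. Finally, the origin is within $0.51$ of every point. Both clusters have diameter less than $1$. $\square$

*Proof of Theorem 1.* Take $m=\lceil d\lambda\rceil$ and $K=\lceil C_0m^2\rceil+2=\Theta(\lambda^2)$. For small enough $c$, Lemma 10 applies. It gives $L=O(\lambda^5)$ and $N=\Omega(\beta^{-\kappa}\lambda^{-4(d-1)})$, and then $\epsilon\le1/(16L)$. Since $kN\le k\beta^{-\kappa}\le e^m$, we have $(kN)^{-1/m}\ge1/e$. Lemma 8 now gives the theorem. $\square$

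## 5 Testing with Tolerance

### 5.1 A proxy between two diameters

Taking convex hulls does not change diameters, so we may treat clusters as convex sets. We use Bronshtein's theorem (1976): for $0<s\le1$, the nonempty compact convex subsets of $B(0,2)$ have an $s$-net in the Hausdorff distance of size $\exp(O(s^{-\kappa}))$.

**Lemma 11.** *For $0<s\le1$ there is a family $\mathcal V_s$ with $\ln|\mathcal V_s|=O(s^{-\kappa})$ such that every nonempty compact convex $H\subseteq B(0,2)$ has some $V\in\mathcal V_s$ with*
$$H^{s/2}\subseteq V\subseteq H^s.$$
*In particular, $\operatorname{diam}V\le\operatorname{diam}H+2s$.*

*Proof.* Take an $(s/4)$-net and enlarge each member by $3s/4$. If $G$ is within Hausdorff distance $s/4$ of $H$, then $H^{s/2}\subseteq G^{3s/4}\subseteq H^s$. $\square$

### 5.2 The algorithm

The proxy appears only in the analysis.

> **Algorithm 1: SampleCluster$(X,k,b,n)$**
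>
> 1. Draw a sample $S=(x_1,\dots,x_n)$ from $X$.
> 2. Output $OPT_S^b$. When used as a tester, accept exactly when the output is $0$.

A sample of a clusterable list is clusterable, so the error is one-sided.

### 5.3 Proof of Theorem 2

Suppose $OPT_X^{1+\beta}>\epsilon$ and the algorithm accepts. Let $H_1,\dots,H_k$ be the convex hulls of the clusters of $S$, repeating one if there are fewer than $k$. Choose a sample point $x_{a_i}\in H_i$ as an *anchor*, and apply Lemma 11 to $H_i-x_{a_i}$ with $s=\beta/2$. We obtain sets $V_i\in\mathcal V_{\beta/2}$ of diameter at most $1+\beta$ such that
$$S\subseteq W:=\bigcup_{i\le k}(x_{a_i}+V_i).$$

Now fix the indices $a_i$ and such sets $V_i$ in advance, and condition on the anchors. The assumption on $X$ gives $\mu(W)<1-\epsilon$. So the other sample points all fall in $W$ with probability at most $e^{-\epsilon(n-k)}$. By a union bound, the algorithm accepts with probability at most
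$$n^k\exp\big(O(k\beta^{-\kappa})\big)\,e^{-\epsilon(n-k)}.$$
This is below $1/3$ for the stated sample size. $\square$

## 6 Removing the Slack at a Random Diameter

We start with the averaging step of Bhattacharjee et al.

**Lemma 12.** *For every list $Y$, every $\alpha>0$, and $b$ uniform on $[1,2]$, we have $\mathbb E\,[OPT_Y^b-OPT_Y^{b+\alpha}]\le\alpha$.*

*Proof.* The function $b\mapsto OPT_Y^b$ is nonincreasing with values in $[0,1]$. The expectation equals $\int_1^{1+\alpha}OPT_Y^b\,db-\int_2^{2+\alpha}OPT_Y^b\,db\le\alpha$. $\square$

We apply this at every scale at once. If a thin shell around an optimal clustering contained many sample points, then a slightly larger diameter would give a much better optimum. So at a random diameter these shells are light on average, and light sets have small sampling error.

*Proof of Theorem 5.* Restricting an optimal clustering of $X$ to $S$ shows that
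$$\mathbb E\,(OPT_S^b-OPT_X^b)_+\le n^{-1/2}.\tag{3}$$

For the other direction, let $J=\lceil\log_2(8/\epsilon)\rceil$ and $s_j=2^{-j}$. Take the hulls $H_1,\dots,H_k$ of an optimal clustering of $S$ at diameter $b$, with anchors as in Section 5.3. For $0\le j\le J$, let $W_j$ be the union of their translated proxies from $\mathcal V_{s_j}$. By Lemma 11,
$$W_0\supseteq W_1\supseteq\dots\supseteq W_J\supseteq\bigcup_iH_i,$$
and $W_j$ is a union of $k$ sets of diameter at most $b+2s_j$.

The complement of $W_J$ is the disjoint union of $E_0=\mathbb R^d\setminus W_0$ and the shells $E_j=W_{j-1}\setminus W_j$ for $1\le j\le J$. Hence
$$OPT_X^{b+2s_J}\le\sum_j\mu(E_j),\qquad \sum_j\mu_S(E_j)\le OPT_S^b.\tag{4}$$
For $j\ge1$ we have $\mu_S(W_{j-1})\le1-OPT_S^{b+4s_j}$ and $\mu_S(W_j)\ge1-OPT_S^b$. Lemma 12 therefore gives
$$\mathbb E\,\mu_S(E_j)\le4s_j,\tag{5}$$
and this is trivial for $j=0$.

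The set $E_j$ is described by $k$ anchor indices and at most $2k$ proxies. There are $n^k\exp(O(ks_j^{-\kappa}))$ such descriptions. Let $Z_j$ be the maximum of $\big(\sqrt{\mu(E)}-\sqrt{\mu_S(E)}\big)_+^2$ over the sets $E$ that they describe.

Fix a description and condition on its anchors. The number $Y$ of other sample points in $E$ is binomial with mean $\nu\ge n\mu(E)-k$. The Chernoff bound $\Pr[Y<\nu-\sqrt{2\nu v}]\le e^{-v}$ shows that $\sqrt\nu-\sqrt Y\le\sqrt{2v}$ with probability at least $1-e^{-v}$. In that event,
$$\sqrt{n\mu(E)}-\sqrt{n\mu_S(E)}\le\sqrt k+\sqrt{2v}.$$
A union bound and integration over $v$ give
$$\mathbb E Z_j=O\big(k(s_j^{-\kappa}+\ln n)/n\big).\tag{6}$$

By definition, $\mu(E_j)\le\mu_S(E_j)+2\sqrt{\mu_S(E_j)Z_j}+Z_j$. Combine this with (4), (5), the Cauchy–Schwarz inequality, and Lemma 12 for $X$. We get
$$\mathbb E\,(OPT_X^b-OPT_S^b)_+\le2s_J+\sum_{j=0}^J\Big(4\sqrt{s_j\,\mathbb EZ_j}+\mathbb EZ_j\Big).$$
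Here $2s_J\le\epsilon/4$. With $\theta=\max\{2,\kappa+1\}$, equation (6) bounds the sum by
$$O\left(\sqrt{k/n}\,\big(J\epsilon^{1-\theta/2}+\sqrt{\ln n}\big)+\frac kn\big(\epsilon^{1-\theta}+J\ln n\big)\right).$$
Take $n=\lceil Ck\epsilon^{-\theta}\ln^2(k/\epsilon)\rceil$ with $C$ large. Then this expression and the right side of (3) are each at most $\epsilon/4$. $\square$

## Appendix A: Details for the Proof of Theorem 1

*Proof of Lemma 8.* Nisan and Szegedy (1994) show that a real polynomial approximating AND on $\{0,1\}^t$ within a fixed error below $1/2$ has degree $\Omega(\sqrt t)$. Choose $C_0$ so that error $0.495$ requires degree greater than $m$ whenever $t\ge C_0m^2$.

By linear programming duality, there is $\psi:\{0,1\}^t\to\mathbb R$ with $\sum|\psi|=1$ and $\psi(1^t)\ge0.495$ that is orthogonal to all polynomials of degree at most $m$. Then $\pi_1=2\psi_+$ and $\pi_0=2\psi_-$ are probability distributions. They agree on any $m$ coordinates, and
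$$\pi_1(1^t)\ge0.99,\qquad\pi_0(1^t)=0.$$

**The inputs.** Take $g=\lfloor k/2\rfloor$ translates of the network with centers at least $10$ apart. They contain $G=gN\ge kN/3$ routes. Pad the list to length $T=\lfloor G/(7\epsilon)\rfloor\ge2GL$. The padding sits at the center of the first translate if $k$ is even, and at a new distant location if $k$ is odd.

For $\sigma\in\{0,1\}$, define the random input $X_\sigma$ as follows. Each route independently draws $t$ bits from $\pi_\sigma$, one per switch. The points of each switch with bit $0$ are moved to the center of their translate. Finally, the list is permuted uniformly at random.

By Property 2, $X_0$ is always $(k,1)$-clusterable.

In $X_1$, Markov's inequality shows that with probability at least $0.94$ all but $G/6$ routes are intact. Assume this, and suppose that deleting at most $\epsilon T\le G/7$ entries leaves a $(k,1+\beta)$-clustering. If $k$ is odd, some padding survives and uses up a cluster. So at most $2g$ clusters meet the translates, and each meets only one.

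At least $g/3$ translates therefore meet at most two clusters. They contain at least $G/3-G/6=G/6$ intact routes. By Property 1, each of these routes must have lost an entry, which is a contradiction. Thus $OPT_{X_1}^{1+\beta}>\epsilon$ with probability at least $0.94$. The acceptance probabilities of a tester on $X_0$ and $X_1$ must differ by more than $1/4$.

**Indistinguishability.** We may assume that the tester makes $q$ distinct queries. Because of the random permutation, these reach a uniformly random sequence of distinct entries, independent of the bits, even if the tester is adaptive.

Condition on this sequence. If no route is reached $m$ or more times, the answers depend on fewer than $m$ bits per route. They then have the same distribution for $X_0$ and $X_1$. The probability that some route is reached at least $m$ times is at most $G(qL/T)^m$. This must exceed $1/4$, so
$$q\ge\frac TL(4G)^{-1/m}=\Omega\left(\frac{(kN)^{1-1/m}}{\epsilon L}\right).\qquad\square$$

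## Appendix B: A Lower Bound for Constant $\epsilon$

**Proposition 13.** *Let $d\ge3$ and $k\ge2$, and let $m\ge1$ be an integer. There is an absolute constant $c>0$ such that, for $\epsilon\le c/m^2$ and all sufficiently small $\beta$, every tester makes $\Omega\big(\beta^{-(1-1/m)(d-2)/2}\big)$ queries.*

*Proof.* Let $t=\lceil C_0m^2\rceil$, $\rho=2\sqrt\beta$ and $\tau=10t\rho$, with $\beta$ so small that $\tau\le1/10$. Put $A=\sqrt{3/4-\tau}\,e_1$.

Make one route for each $w$ in a grid of spacing $5\rho$ in $[-\frac1{2d},\frac1{2d}]^{d-2}$. It contains $\pm A$ and the points of nodes of radius $\rho$, spaced $\rho$ apart on $\{(x,w):|x|\le2\tau\}$. Its switches come from splitting $[-\tau/4,\tau/4)$ into $t$ half-open intervals of length $5\rho$. Thus $N=\Omega(\beta^{-(d-2)/2})$ and $L=O(t)$.

All positions have norm at most $1/2$. For the node at $z=(x,w)$,
$$\|p\pm A\|^2=1+\rho^2+\rho^4-\tau\pm\omega x,\qquad \omega=\frac{2\sqrt{3/4-\tau}\,(1+2\rho^2)}{1+\|z\|^2}\in[1,2].\tag{7}$$

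For Property 1, Lemma 9(a) puts all points $p$ of a route in one cluster. Applying (7) at $x=\pm2\tau$, and using $1+\tau>(1+\beta)^2$, shows that this cluster contains neither $A$ nor $-A$. But $A$ and $-A$ are too far apart to share the other cluster.

For Property 2, color nodes red to the left of a chosen deleted switch and blue to its right. Form two clusters as in Lemma 10, and add $-A$ to the first and $A$ to the second. Lemma 9(b) and (c) handle pairs of node points. Red nodes have $x\le\tau/4$ and blue nodes have $x\ge-\tau/4$. By (7), the squared distance from a node point to the point $\pm A$ in its cluster is therefore at most $1+2\rho^2-\tau/2<1$. Also $\|A\|<1$.

Lemma 8 completes the proof. $\square$

## Appendix C: Proofs of Theorem 3 and Corollary 4

The birthday paradox suffices to refute any partition that is fixed in advance.

**Lemma 14.** *Suppose $OPT_X^{1+\beta}>\epsilon$, and fix a partition of $X$ into at most $k$ parts. With probability at least $4/5$, a sample of size $n_0=O(\sqrt k\,\beta^{-\kappa/2}/\epsilon)$ contains two points of one part at distance greater than $1$.*

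*Proof.* Take a maximal family of disjoint pairs $(x,y)$ of entries that lie in a common part and satisfy $\|x-y\|>1+\beta$. Deleting these pairs leaves a $(k,1+\beta)$-clustering, so there are more than $\epsilon|X|/2$ of them.

Fix a $\sqrt\beta$-net of the unit sphere of size $O(\beta^{-\kappa})$. Each pair has a net direction $u$ with
$$\langle x-y,u\rangle>(1+\beta)(1-\beta/2)\ge1.$$
Group the pairs by part and direction, giving $M=O(k\beta^{-\kappa})$ groups.

Sort the $h_i$ pairs of group $i$ by increasing $\langle y,u\rangle$. Let $B_i$ hold the entries $y$ of the first $\lceil h_i/2\rceil$ pairs, and let $A_i$ hold the entries $x$ of the last $\lceil h_i/2\rceil$ pairs. Then $\langle x-y,u\rangle>1$ for all $x\in A_i$ and $y\in B_i$. These sets of entries are disjoint. Their weights $w_i=\lceil h_i/2\rceil/|X|$ sum to at least $\epsilon/4$, so $\sum w_i^2\ge\epsilon^2/(16M)$.

Draw a Poisson number of entries with mean $\nu=25\sqrt M/\epsilon$. The probability that no $i$ has both $A_i$ and $B_i$ hit is
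$$\prod_i\big(1-(1-e^{-\nu w_i})^2\big).$$
If some $\nu w_i\ge3$, this is at most $2e^{-3}<0.1$. Otherwise $1-e^{-\nu w_i}\ge\nu w_i/4$ for all $i$, and the product is at most $e^{-625/256}<0.1$. The Poisson number exceeds $n_0=\lceil10\nu\rceil$ with probability at most $0.1$. $\square$

*Proof of Theorem 3.* For $k=1$, apply Lemma 14 to the trivial partition.

For $d=2$ we use the separation theorem of Capoyleas, Rote and Woeginger (1991): a finite planar set that is $(k,1)$-clusterable has such a clustering in which the convex hulls of the clusters are pairwise disjoint.

Suppose the sample is clusterable, and take such a clustering. Any two hulls are strictly separated by the perpendicular bisector of a shortest segment between them. This line is determined by one edge or vertex of each hull, and hence by four sample points. Give each cluster the intersection of its open halfplanes, and give the rest of the plane to the first cluster.

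We obtain a partition of the plane in which no part contains two sample points at distance greater than $1$. It is described by the number of clusters and a sequence of at most $2k^2$ sample indices.

Now let $OPT_X^{1+\beta}>\epsilon$. Fix a description and condition on the points it names. Split the remaining sample into blocks of size $n_0$, and apply Lemma 14 to each block. A union bound shows that the algorithm accepts with probability at most
$$k\,n^{2k^2}\,5^{-\lfloor(n-2k^2)/n_0\rfloor}.$$
This is below $1/3$ for $n=O(k^2n_0\log(kn_0))=\tilde O(k^{5/2}\beta^{-1/4}/\epsilon)$. $\square$

*Proof of Corollary 4.* The upper bounds are Theorems 2 and 3. For $d\ge3$ and $k\ge2$, apply Theorem 1 with $\epsilon=c\lambda^{-5}$ and let $\beta\to0$. Any factor $\mathrm{poly}(1/\epsilon)$ is then polylogarithmic in $1/\beta$, so the exponent is at least $(d-1)/2$.

For the remaining cases, Alon et al. (2000) prove that every tester with $k=1$ and a suitable constant $\epsilon$ makes $\Omega(\beta^{-(d-1)/4})$ queries. To extend this to any fixed $k$, add $k-1$ locations, far from their hard inputs and from each other, each holding $|X|$ entries. Then replace $\epsilon$ by $\epsilon/k$. Each new location survives the permitted deletions and uses one cluster, leaving a single cluster for $X$. $\square$
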